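# Sorted SOFT Top-$k$ at Every Regularization: A Lower Bound for Sinkhorn and a Nearly Optimal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The sorted SOFT top-$k$ operator of Xie et al. (2020) ranks the $k$ smallest of $n$ scores by solving an Entropic Optimal Transport (EOT) problem with regularization $\epsilon$. We show that on the scores $1,\dots,n$, with $3\le k<n$ and $\epsilon\le 1/3$, its uniformly initialized Sinkhorn solver needs $\Omega(k^2/\epsilon)$ iterations to reach constant accuracy.

We then show that this cost is avoidable. An iteration that also balances mass across cuts finds scaling vectors that give the logarithm of *every* output entry to error $\delta$. It takes $\mathrm{polylog}(n/\delta)$ iterations and $n\,\mathrm{polylog}(n/\delta)$ operations, for all $k$, all $\epsilon$ and all scores. This is optimal up to logarithmic factors. The backward pass has the same complexity, with additive error.

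The iteration bound extends, as $\mathrm{polylog}(U/\delta)$, to every Monge cost and all marginals with common denominator $U$. We count exact real operations, including exp and log, and our logarithmic exponents are large.

## 1 Introduction

Selecting and ordering the best $k$ of $n$ scores is a basic step in retrieval and decoding. To train a model through this step, Xie et al. (2020) replace it by an entropic transport plan from the scores to the anchors $0,\dots,k$. The resulting sorted SOFT top-$k$ operator is differentiable. On distinct scores it approaches the hard operator as $\epsilon\to0$.

The operator is evaluated by the Sinkhorn algorithm, at $O(nk)$ operations per iteration. The number of iterations is left as a parameter, and it is known empirically to become large for small $\epsilon$ (Thornton and Cuturi, 2022). Other work reaches $O(n\log n)$ time by changing the operator (Blondel et al., 2020; Struski et al., 2025). We ask how far the cost can be reduced when the operator is kept.

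In Section 2 we answer this up to logarithmic factors. Sinkhorn can need $\Omega(k^2/\epsilon)$ iterations, and hence $\Omega(nk^3/\epsilon)$ operations in its dense implementation. Yet the operator can be computed deterministically with $n\,\mathrm{polylog}(n/\delta)$ real operations and polylogarithmic parallel depth. Our guarantee is relative, so it covers entries as small as $e^{-1/\epsilon}$ or smaller. This matters when a loss takes the logarithm of the output.

Section 3 gives the algorithm. Row and column normalizations pass information slowly from rank to rank. We add a step that moves all ranks below a cut at once, so as to equalize the mass crossing the cut in the two directions. The core of the analysis is a structural fact about totally positive couplings (Lemma 4). Any error in the dual variables splits into single-index moves and a sparse set of cut moves, with only a polylogarithmic loss of energy.

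**Notations.** The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the product $\odot$, quotients, exp and log are all entrywise. An expression such as $P(\le s,>t)$ is the sum of $P_{ij}$ over $i\le s$ and $j>t$. A matrix $h$ is *additive* if $h_{ij}=a_i+b_j$. A matrix $C$ is *Monge* if
$$C_{ij}+C_{i'j'}\le C_{ij'}+C_{i'j}\qquad\text{for all } i\le i',\ j\le j'.$$
A positive matrix $P$ is *TP2* if $-\log P$ is Monge.

## 2 Complexity of the Sorted SOFT Top-$k$ Operator

### 2.1 Problem Statement

For a cost $C\in\mathbb R^{n\times m}$ and positive probability vectors $\mu,\nu$, the EOT plan is
$$\Gamma=\arg\min\Big\{\langle C,X\rangle+\epsilon\sum_{ij}X_{ij}\log X_{ij}\ :\ X\ge0,\ X\mathbf 1=\mu,\ X^\top\mathbf 1=\nu\Big\}.$$
It is the unique matrix with these marginals for which $\log\Gamma+C/\epsilon$ is additive.

The sorted SOFT top-$k$ operator takes
$$C_{ij}=(x_i-j)^2\quad(0\le j\le k),\qquad \mu=\mathbf 1/n,\qquad \nu=(1,\dots,1,n-k)/n.$$
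Its output $A^\epsilon$ consists of columns $0,\dots,k-1$ of $n\Gamma$. The cost is Monge once the scores are sorted.

The Sinkhorn solver sets $G=e^{-C/\epsilon}$, starts from a constant vector $q$, and repeats
$$p\leftarrow\mu/(Gq),\qquad q\leftarrow\nu/(G^\top p).$$
Let $A^{(L)}$ be columns $0,\dots,k-1$ of $n\,\mathrm{diag}(p)G\,\mathrm{diag}(q)$ after $L\ge1$ iterations.

As in the usual $O(nk)$ count for Sinkhorn, real arithmetic, comparisons, exp and log have unit cost. All implied constants are absolute.

### 2.2 Lower Bounds for the Sinkhorn Solver

The solver is slow even when the scores are equally spaced and well separated.

**Theorem 1.** *Let $3\le k<n$, $0<\epsilon\le1/3$ and $x_i=i$. If $\|A^{(L)}-A^\epsilon\|_\infty\le0.4$, then*
$$L\ge\frac{(k-1)(k-2)}{300\,\epsilon}.$$

The proof is in Appendix A.1. Relative accuracy can take far longer. The next example is an instance of the familiar slowness of Sinkhorn on nearly decomposable matrices.

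**Proposition 1.** *For $n=2$, $k=1$ and $x=(1/4,5/4)$,*
$$A^\epsilon_{2,0}=\frac1{1+e^{1/\epsilon}},\qquad A^{(L)}_{2,0}\le e^{-3/(2\epsilon)}+2Le^{-2/\epsilon}.$$
*Hence, as $\epsilon\to0$, constant accuracy in $\log A^\epsilon$ needs $\Omega(e^{1/\epsilon})$ iterations.*

*Proof.* The matrix $2\Gamma$ is doubly stochastic with cross-ratio $e^{2/\epsilon}$, which gives the first formula.

Put $z=e^{-1/(2\epsilon)}$ and $r=q_0/q_1$, so that initially $r=1$. The normalized rows are proportional to $(r,z)$ and $(rz^3,1)$. Column $0$ therefore has sum at least $r/(r+z)$, and the two column sums add to $2$. So the column normalization raises $r$ by at most $2z$, and it produces a $(2,0)$ entry of at most $z^3(r+z)$. ∎

### 2.3 Removing the Dependence on $k$ and $\epsilon$

The upper bounds hold for a wider class of problems. Let $C$ be Monge, and let the entries of $\mu$ and $\nu$ be positive integer multiples of $1/U$. For $0<\delta<1$, put
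$$N=100U/\delta,\qquad \Lambda=\log N.$$

**Theorem 2.** *Under these assumptions, for every $\epsilon>0$, $O(\Lambda^{22})$ iterations of Algorithm 1 give vectors $\xi,\zeta$ with*
$$\big|\xi_i+\zeta_j-C_{ij}/\epsilon-\log\Gamma_{ij}\big|\le\delta\qquad\text{for all } i,j.$$
*An iteration costs $O((n+m)^2)$ operations. If $C_{ij}=(x_i-y_j)^2$ with real $x_i,y_j$, it costs $O((n+m)\Lambda^2)$. Preprocessing costs $O((n+m)\Lambda^2)$, and the whole computation has parallel depth $\Lambda^{O(1)}$.*

For the backward pass, let $\mathcal L$ be a differentiable loss and put $Y=\partial\mathcal L/\partial\log\Gamma=\Gamma\odot\partial\mathcal L/\partial\Gamma$. Let $f$ be the unique matrix of the form $\Gamma\odot h$, with $h$ additive, that has the same row sums $\rho$ and column sums $\sigma$ as $Y$. Implicit differentiation gives
$$\partial\mathcal L/\partial C=(f-Y)/\epsilon.\tag{1}$$
Finding $f$ is the linear system that Xie et al. solve through a Schur complement.

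**Theorem 3.** *Under the same assumptions, given $\rho$ and $\sigma$, a further $O(\Lambda^{19})$ iterations of the same cost and depth give an implicitly represented matrix $\tilde f$ with*
$$\|\tilde f-f\|_1\le\delta\,(\|\rho\|_1+\|\sigma\|_1).$$
*A product of $\tilde f$ with a vector has the cost of one iteration.*

For the sorted SOFT top-$k$ operator, $U=n$ and $y=(0,\dots,k)$, and (1) gives $\nabla_x\mathcal L=\frac2\epsilon(Y-f)y$. This yields the following corollary.

**Corollary 1.** *For all scores, all $k<n$ and all $\epsilon>0$, $O(n\log^{24}(n/\delta))$ operations give a representation from which any entry of $\log A^\epsilon$ can be read in constant time with error at most $\delta$. Given $\rho$, $\sigma$ and $Yy$, the same number of operations gives $\nabla_x\mathcal L$ with $\ell_1$ error at most $\frac{2k}\epsilon\delta(\|\rho\|_1+\|\sigma\|_1)$.*

Every algorithm must read the $n$ scores, so only the logarithmic factor can be improved.

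## 3 Efficient Implementation

**Preprocessing.** There are three steps.

*Splitting.* Divide $[0,1]$ at all partial sums of $\mu$ and of $\nu$. Piece $s$ has length $\pi_s\ge1/N$ and belongs to one row $i(s)$ and one column $j(s)$. The cost $C^0_{st}=C_{i(s)j(t)}/\epsilon$ is Monge. Its plan, with regularization $1$ and both marginals equal to $\pi$, is
$$P^0_{st}=\Gamma_{i(s)j(t)}\,\frac{\pi_s}{\mu_{i(s)}}\,\frac{\pi_t}{\nu_{j(t)}}.\tag{2}$$
So it suffices to solve this square problem. From now on, except in Appendix A.1, $n\le N$ denotes its size. By adding an additive matrix, we arrange that $C^0_{ii}=0$ and $C^0_{i,i+1}=C^0_{i+1,i}$.

*Capping.* For $1\le c<n$, *cut $c$* separates the indices at most $c$ from the rest. Put
$$e^c_{ij}=\mathbb 1(i\le c)-\mathbb 1(j\le c).$$
The pair $(i,j)$ *crosses* $c$ if $e^c_{ij}\ne0$. Set $K=100\Lambda$, and define
$$\log\gamma_c=\max\{C^0_{c,c+1}-K/2,\ 0\},\qquad C^1=C^0-\sum_c|e^c|\log\gamma_c.$$
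For a cost $C^1$, the adjacent mixed differences are $C^1_{i,j+1}+C^1_{i+1,j}-C^1_{ij}-C^1_{i+1,j+1}$. Capping changes only those with $i=j$, and truncates them at $K$. Thus $C^1$ is Monge. It is also nonnegative, since $C^1_{i,i+1}=C^1_{i+1,i}\ge0$ and $C^1_{ij}\ge C^1_{il}+C^1_{lj}$ for $l$ between $i$ and $j$. Let $P$ be its plan.

*Blocks.* The quantity $d(s,t)=C^1_{st}+C^1_{ts}$ is nondecreasing as the interval $[s,t]$ grows. Starting from $s=1$, find the first $t>s$ with $d(s,t)\ge K$, make $[s,t)$ a *block*, and continue from $t$. The remaining indices form the last block. Cut $c$ belongs to the block containing index $c$.

The *band* consists of the pairs whose block numbers differ by at most $W=\lceil11000\Lambda^2\rceil$. Put $\tau=N^{-500}$. A *mask* is a matrix $\theta$ that vanishes off the band and satisfies
$$0\le\theta_{ij}\le2,\qquad |\theta_{ij}-1|\,P_{ij}\le\tau\qquad\text{for all } i,j.\tag{3}$$
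By Lemma 3, the indicator of the band is a mask. For quadratic costs, Lemma 6 gives a mask that allows fast matrix products.

**Forward Pass.** Fix a mask. We decrease the dual objective
$$\Phi(a,b)=\sum_{ij}M_{ij}-\sum_l\pi_l(a_l+b_l),\qquad M_{ij}=\theta_{ij}\,e^{a_i+b_j-C^1_{ij}}.$$
We use three kinds of moves:

- The *scaling move* at $l$ adds $1$ to both $a_l$ and $b_l$.
- The *balancing move* at $l$ adds $1$ to $a_l$ and $-1$ to $b_l$.
- The *cut move* at $c$ performs the balancing moves at all $l\le c$.

We identify a move with the additive matrix $e$ by which it changes $a_i+b_j$. For a cut move this matrix is $e^c$. The derivative of $\Phi$ along $e$ is
$$g_e=\langle M,e\rangle-\sum_l\pi_le_{ll}=\langle M-P,e\rangle.$$
The *weight* of a move is
$$H_e=\begin{cases}\sum_j(M_{lj}+M_{jl})+2\pi_l&\text{for either move at index } l,\\ M(\le c,>c)+M(>c,\le c)&\text{for the move at cut } c.\end{cases}$$
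Both $|g_e|$ and $\langle M,|e|\rangle$ are at most $H_e$.

> **Algorithm 1: Scaling with cut balancing**
>
> Set $a=b=0$ and $D=W+5$. Repeat:
>
> 1. Compute $g_e$ and $H_e$ for every move.
> 2. Select every balancing move.
> 3. Select the scaling move at each $l$, unless $g_e>0$ and $a_l+b_l<-7\Lambda$.
> 4. In each block that has a cut, select one cut move maximizing $g_e^2/H_e$.
> 5. Apply all selected moves at once, with coefficients $-g_e/(2DH_e)$.

**Backward Pass.** Keep the final $M$ and its weights fixed. Run the same iteration, with no exception in step 3, using the derivatives of
$$\Psi(a,b)=\tfrac12\sum_{ij}M_{ij}(a_i+b_j)^2-\rho^\top a-\sigma^\top b.$$
Here $\rho$ and $\sigma$ are divided among the pieces in proportion to $\pi$. Return $\tilde f_{ij}=M_{ij}(a_i+b_j)$, summed over the pieces of each original row and column.

## 4 Related Work

Cuturi et al. (2019) formulated differentiable sorting as entropic transport, and Xie et al. (2020) developed the top-$k$ versions. Theorems 2 and 3 apply to the plans in both papers when the weights have a common denominator $U$. Formula (1) is the implicit differentiation used by Xie et al., following Luise et al. (2018). Thornton and Cuturi (2022) speed up Sinkhorn for sorting through better initialization. Liao et al. (2022) and Lakshmanan et al. (2022) reduce the cost of one iteration.

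General Sinkhorn bounds grow with $\|C\|_\infty/\epsilon$ and polynomially with $1/\delta$ (Altschuler et al., 2017; Dvurechensky et al., 2018). He (2026) proves logarithmic iteration bounds when enough entries in every row and column of $C/\epsilon$ are bounded, and constructs slow instances among general matrices. The boundedness condition fails for the instance of Theorem 1 as $k$ grows.

Box-constrained Newton methods (Cohen et al., 2017; Allen-Zhu et al., 2017) have running times that depend on the number of entries and on the range of the dual solution. Linial et al. (2000) remove the dependence on the magnitudes of the entries, at a larger polynomial cost. Chen et al. (2022) achieve time almost linear in the number of entries, which is $n(k+1)$ here. These guarantees concern the marginals or the objective value. We know of no earlier algorithm for this operator with nearly linear cost in $n$ uniformly in $k$ and $\epsilon$, even for additive error.

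Several of our tools are classical. The balancing move is that of Osborne (1960). Deriving convergence from a stable decomposition is the subspace correction principle (Xu, 1992). We compare the objective with its Hessian at the optimum in the manner of Bach (2010). Our fast products adapt the idea behind the fast Laplace transform of Rokhlin (1988). For total positivity, see Karlin (1968).

## 5 Discussion

**Why $\epsilon$ disappears.** When exponentially little mass crosses a cut, the row and column sums barely detect an error at that cut. The ratio of the two crossing masses still detects it. Capping multiplies both masses by nearly the same factor, so it nearly preserves the dual variables while bringing these masses into a polynomial range.

**Limitations.** Theorem 1 concerns Sinkhorn with its uniform start and a fixed $\epsilon$. The upper bounds are in exact arithmetic, and we do not analyze rounding. The constants and logarithmic exponents are large and have not been optimized. We report no experiments and claim no practical speedup for Algorithm 1 as written.

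## Appendix A: Theoretical Guarantees

### A.1 The Lower Bound

We show that the dual variables must travel far, and that the objective has too little room to decrease for them to travel quickly.

*Proof of Theorem 1.* Multiply all masses by $n$, so that rows have mass $1$ and $\nu=(1,\dots,1,n-k)$. Let $b^{(\ell)}=\log q$ after $\ell$ iterations. We may take $b^{(0)}=0$.

*The target.* Write $A=n\Gamma$. For $1\le c\le k$, the marginals give $F_c:=A(\le c,\ge c)=A(>c,<c)$. For $i\le c<i'$ and $j<c\le j'$,
$$A_{ij'}A_{i'j}\le e^{-2(i'-i)/\epsilon}A_{ij}A_{i'j'}.$$
Summing gives
$$F_c^2\le\sum_{t\ge1}te^{-2t/\epsilon}=\big(2\sinh(1/\epsilon)\big)^{-2},$$
so $F_c<1/20$. Hence $A_{i,i-1}>0.9$ and $A_{ii}<0.1$ for $i<k$. The assumed accuracy forces $A^{(L)}_{i,i-1}>A^{(L)}_{ii}$, that is,
$$b^{(L)}_{i-1}-b^{(L)}_i>1/\epsilon\qquad(1\le i<k).\tag{4}$$

*The first iteration.* Let $c_j(b)$ be the column sums after normalizing the rows of $(G_{ij}e^{b_j})$. An iteration adds $u_j=\log(\nu_j/c_j(b))$ to $b_j$. Since $\epsilon\le1/3$,
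$$\sum_{t\in\mathbb Z}e^{-t^2/\epsilon}<1.1,\qquad \sum_{i>k}\sum_{j<k}\frac{G_{ij}}{G_{ik}}\le\sum_{s,t\ge1}e^{-3(2st+t^2)}<0.01.\tag{5}$$
Thus $c_j(0)\in[1/2,2]$ for $1\le j<k$, and $c_k(0)\ge\nu_k/2$. In particular, $|b^{(1)}_j|\le\log2$ for $1\le j<k$.

After the first column normalization, each row has mass at most $3$: at most $1$ in column $0$ and at most $2$ elsewhere. So $b^{(2)}\le b^{(1)}+\log3$. The iteration map preserves order and commutes with adding constants. Therefore $u_j\le\log3$ in every iteration after the first.

*The energy.* Put $E(b)=\sum_i\log\sum_jG_{ij}e^{b_j}-\nu^\top b$. Using $\log t\le t-1$ and $\sum_j\nu_je^{-u_j}=n$, we get
$$E(b)-E(b+u)\ge\sum_j\nu_ju_j=\sum_j\nu_j(u_j+e^{-u_j}-1)\ge0.$$
Since $t+e^{-t}-1\ge t^2/(2+\max\{t,0\})$, this decrease is at least $\|u\|_2^2/3.1$ after the first iteration.

Keeping only the term $j=\min\{i-1,k\}$ in row $i$ shows that $E(b)\ge\sum_i\log G_{i,\min\{i-1,k\}}$. With (5), this gives $E(0)-\inf E\le2k/\epsilon$. By Cauchy–Schwarz,
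$$\|b^{(L)}-b^{(1)}\|_2^2\le6.2\,Lk/\epsilon.$$
By (4), coordinates $1,\dots,k-1$ of $b^{(L)}-b^{(1)}$ decrease in steps of at least $1/\epsilon-\log4\ge1/(2\epsilon)$. Their squares therefore sum to at least $k(k-1)(k-2)/(48\epsilon^2)$. Comparing the two bounds proves the theorem. ∎

### A.2 Structure of the Plan

We now work with the square problem of Section 3. A *coupling* is a nonnegative matrix with both marginals $\pi$. For a coupling $X$, the *flux* across cut $c$ is
$$X(\le c,>c)=X(>c,\le c).$$
We write $F_c$ for the flux of $P$ and $F^0_c$ for that of $P^0$.

Every additive matrix can be written as
$$h_{ij}=s_i+s_j+w_i-w_j,\qquad w_i-w_j=\sum_c(w_c-w_{c+1})e^c_{ij},\tag{6}$$
where $s=(a+b)/2$ and $w=(a-b)/2$. Note that $s_i=h_{ii}/2$ and $w_i-w_j=(h_{ij}-h_{ji})/2$.

**Lemma 1.** *Every TP2 coupling $X$ satisfies:*

1. *$X_{ll}\ge N^{-7}$;*
2. *$X_{ij}\le N^7X_{il}X_{lj}$ whenever $l$ lies between $i$ and $j$;*
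3. *$X(\le s,\ge t)\le N^{16}X_{st}$ and $X(\ge t,\le s)\le N^{16}X_{ts}$ for $s<t$.*

*Proof.* Entries are at most $1$. So, by TP2, the entry at the coordinatewise minimum or maximum of two positions is at least the product of the entries at those positions.

Row $l$ and column $l$ each contain an entry of size at least $N^{-2}$. Also $X(\le l,\ge l)\ge\pi(\le l)-\pi(<l)=\pi_l$, and likewise $X(\ge l,\le l)\ge\pi_l$. Each of these two quadrants thus contains an entry of size at least $N^{-3}$.

Combine the row entry with the appropriate quadrant entry. This shows that row $l$ has entries of size at least $N^{-5}$ both in a column $\le l$ and in a column $\ge l$. Combining the appropriate one with the column entry proves part 1.

Part 2 follows from $X_{ij}X_{ll}\le X_{il}X_{lj}$. Applying it at $s$ and at $t$, and summing over at most $N^2$ entries, proves part 3. ∎

Next we show that capping barely changes the dual variables. Put $P'=P^0\odot e^{C^0-C^1}$ and $\phi_c=\gamma_cF^0_c$.

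**Lemma 2.** *We have $\|\log(P'/P)\|_\infty\le N^{-8}$. Moreover,*
$$0\le P'_{ij}-P^0_{ij}\le N^{-34},\tag{7}$$
$$0\le P'_{ij}-\gamma_cP^0_{ij}\le N^{-27}\phi_c\quad\text{if }(i,j)\text{ crosses } c,\tag{8}$$
$$\min\{P'_{c,c+1},P'_{c+1,c}\}\ge N^{-16}\phi_c.\tag{9}$$

*Proof.* Inequality (9) is Lemma 1(3).

Call $c$ *stiff* if $\gamma_c>1$. For a stiff cut, $P'_{c,c+1}P'_{c+1,c}=e^{-K}P^0_{cc}P^0_{c+1,c+1}\le N^{-100}$. So (9) gives $\phi_c\le N^{-34}$.

If $(i,j)$ crosses distinct cuts $c_0,\dots,c_r$, repeated use of Lemma 1(2) gives
$$P^0_{ij}\le N^{7r}\prod_{t=0}^rF^0_{c_t}.$$
Apply this to all stiff cuts that $(i,j)$ crosses to obtain (7). Apply it to $c$ and all other stiff cuts crossed to obtain (8). In each case, the difference being bounded is zero if there is no such stiff cut.

The matrix $h=\log(P'/P)$ is additive, and we write it as in (6). Recall that
$$\mathrm{KL}(X\|X'):=\sum\big(X\log(X/X')-X+X'\big)\ge\sum\big(\sqrt X-\sqrt{X'}\big)^2.$$
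The plan $P$ minimizes $\mathrm{KL}(\cdot\|P')$ over couplings. By (7),
$$\mathrm{KL}(P\|P')\le\mathrm{KL}(P^0\|P')\le N^{-32}.$$
The diagonal entries of $P$ and $P'$ are at least $N^{-7}$. It follows that $\|s\|_\infty\le N^{-12}$.

It remains to control $w$. Since $\langle P^0,e^c\rangle=0$, inequalities (8) and (9) give
$$|\langle P',e^c\rangle|\le N^{-9}\min\{P'_{c,c+1},P'_{c+1,c}\}.$$
For any set $S$ of indices, $P'(S,S^c)-P'(S^c,S)$ is a signed sum of $\langle P',e^c\rangle$ over those $c$ for which exactly one of $c,c+1$ lies in $S$. Each such $c$ contributes $P'_{c,c+1}$ or $P'_{c+1,c}$ to $P'(S^c,S)$. Hence
$$P'(S,S^c)\le(1+N^{-9})\,P'(S^c,S).$$

Suppose that two consecutive values in the sorted list of the $w_i$ differ by $t>0$, and let $S$ be the set of indices above this gap. Since $P(S,S^c)=P(S^c,S)$, we obtain $e^{2t-4\|s\|_\infty}\le1+N^{-9}$. So $t\le N^{-9}$, and
$$\|h\|_\infty\le2N^{-12}+(n-1)N^{-9}\le N^{-8}.\qquad∎$$

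For the capped plan, $P_{st}P_{ts}=e^{-d(s,t)}P_{ss}P_{tt}$. Call a pair *near* if its indices are consecutive or lie in the same block. Such a pair has $d\le K$, so
$$P_{ij}\ge N^{-114}\ \text{ on near pairs},\qquad F_c\ge N^{-114}\ \text{ for all cuts}.\tag{10}$$
Distant pairs, in contrast, carry almost no mass.

**Lemma 3.** *Off the band, $P_{ij}\le\tau$.*

*Proof.* Let $B=[s,t)$ be a block other than the last. One of $P_{st},P_{ts}$ is at most $N^{-50}$. By Lemma 1(3), the mass that jumps over $B$ in that direction is at most $N^{-34}\le\pi(B)$. So the flux at either end of $B$ is at most $2\pi(B)$.

Take $\lceil14\Lambda\rceil$ consecutive blocks, none of them the last. Start from a middle one and collect blocks to its left. Stop after adding a block whose mass is at most $1/6$ of the mass collected before it. Each earlier step multiplies the collected mass by more than $7/6$. So we stop within $6.49\Lambda+1\le7\Lambda-1$ steps, which is inside the group. Do the same to the right.

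The union is an interval $V$ whose two end fluxes are at most $\pi(V)/3$. Therefore
$$P(V,V)\ge\pi(V)/3\ge P(V,>V).$$
For a row $i$ to the left of $V$, TP2 gives $P(i,>V)P(V,V)\le P(i,V)P(V,>V)$. Thus the tail mass of row $i$ at least halves across $V$.

If $i<j$ is off the band, at least $\log_2(1/\tau)$ disjoint groups of this kind lie strictly between $i$ and $j$. The case $i>j$ is symmetric. ∎

For additive $h$, let $|h|_*$ be the largest value of $|h_{ij}|$ on near pairs, and put $Q(h)=\sum P_{ij}h_{ij}^2$. From (6) and (10),
$$\|h\|_\infty\le n|h|_*,\qquad \max_{\rm band}|h_{ij}|\le(2W+2)|h|_*,\qquad \|h\|_\infty^2\le N^{116}Q(h).\tag{11}$$

### A.3 Decomposition into Moves

Let $H^*_e$ be the weight of a move when $M=P$. It is $4\pi_l$ at index $l$ and $2F_c$ at cut $c$.

**Lemma 4.** *Every additive $h$ can be written as $h=\sum_ez_ee$ with $O(\Lambda)$ nonzero cut coefficients per block, with coefficient $h_{ll}/2$ on the scaling move at $l$, and with*
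$$\sum_eH^*_ez_e^2=O(\Lambda^{15})\,Q(h),\qquad \max_e|z_e|=O(\Lambda^3)\,|h|_*.$$

*Proof.* Write $h_{ij}=a_i+b_j$.

**Step 1: $a$ and $b$ are nearly constant on cells.** Fix a block and an index $l$ in it. For $i$ in the block, put $r_i(j)=P_{ij}/P_{il}$. By TP2, this is nondecreasing in $i$ when $j\ge l$ and nonincreasing in $i$ when $j\le l$. The sums
$$\psi_i^+=\sum_{j\ge l}r_i(j),\qquad \psi_i^-=\sum_{j\le l}r_i(j)$$
are therefore monotone in $i$. They lie in $[1,N^{114}]$ by (10). So the block splits into $O(\Lambda)$ intervals on each of which both sums vary by a factor of at most $2$.

On one such interval, let $\underline r(j)=\min_ir_i(j)$. By monotonicity, every $i$ in the interval satisfies
$$\sum_j\underline r(j)\ge\tfrac12\max\{\psi_i^+,\psi_i^-\}\ge\tfrac14\sum_jr_i(j).$$
Hence the probability vector $\kappa$ proportional to $\underline r$ satisfies $P_{ij}\ge\pi_i\kappa_j/4$. By Jensen's inequality,
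$$\pi_i\Big(a_i+\sum_j\kappa_jb_j\Big)^2\le4\sum_jP_{ij}h_{ij}^2.$$

Repeat the construction for columns, and call the intervals of the common refinement *cells*. Each block has $O(\Lambda)$ cells. Let $\bar a,\bar b$ be the $\pi$-averages of $a,b$ on cells, and put $\bar h_{ij}=\bar a_i+\bar b_j$. Averages minimize squared error, so
$$\sum_i\pi_i(a_i-\bar a_i)^2\le4Q(h),\qquad \sum_i\pi_i(b_i-\bar b_i)^2\le4Q(h),\qquad Q(\bar h)\le27Q(h).\tag{12}$$

**Step 2: nearby cells are joined by heavy paths.** Number the cells in order. Let $\bar\pi_X$ be the mass of cell $X$, and let $\bar F_X$ be the flux just after it. The flux at either end of the whole range is $0$.

Summing $P$ over pairs of cells gives a TP2 matrix $\bar P$. View it as a weighted bipartite graph. Give row vertex $X$ the value $\bar a_X$ and column vertex $X$ the value $-\bar b_X$. The difference of values along an edge is then $\bar h$.

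By Lemma 3, there is an integer $\omega=O(\Lambda^3)$ such that the edges between cells more than $\omega$ apart have total weight at most $N^2\tau$. Call these edges *long*.

For cells $X\le X'\le X+\omega$, put
$$\lambda=\lambda(X,X')=\min\{\bar\pi_X,\ \bar\pi_{X'},\ \bar F_X,\dots,\bar F_{X'-1}\}\ge N^{-114}.$$
Let $I$ be the window of cells within distance $\omega$ of $[X,X']$. Let $\bar Q_I$ be the part of $Q(\bar h)$ that comes from $I\times I$. We claim that if $v$ is the value of either vertex at $X$, and $v'$ that of either vertex at $X'$, then
$$\lambda\,(v-v')^2\le4|I|^3\,\bar Q_I.\tag{13}$$

Call an edge of $I\times I$ *heavy* if its weight is at least $\lambda/(2|I|^2)$. For $Z\in[X,X']$, consider the quadrants $(\le Z,\ge Z)$ and $(\ge Z,\le Z)$. Each has weight at least $\max\{\bar\pi_Z,\bar F_{Z-1},\bar F_Z\}\ge\lambda$. Its edges outside $I\times I$ are long. So each quadrant contains a heavy edge.

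Take any heavy edge $(R,S)$ in the first quadrant and any heavy edge $(R',S')$ in the second. Then $R\le R'$ and $S'\le S$, so
$$\bar P_{RS'}\bar P_{R'S}\ge\bar P_{RS}\bar P_{R'S'}.$$
One of $(R,S')$ and $(R',S)$ is therefore heavy, and it joins the two edges. Thus all heavy edges in the two quadrants of $Z$ lie in one connected component of heavy edges.

For $X\le Z<X'$, some heavy edge crosses the cut after $Z$, because $\bar F_Z\ge\lambda$. This edge lies in a quadrant of $Z$ and in a quadrant of $Z+1$. So the component is the same for all $Z\in[X,X']$.

Finally, each vertex at $X$ or $X'$ has total weight at least $\lambda$. It thus has a heavy edge, and that edge lies in a quadrant of its cell. The two vertices are therefore joined by a simple heavy path, which has fewer than $2|I|$ edges. Cauchy–Schwarz along the path proves (13).

**Step 3: choosing the cuts.** Call a cell $X$ *minor* if $\bar\pi_X<\bar F_{X-1}/(4\omega)$, and *major* otherwise. The first and last cells are major.

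We have $|\bar F_X-\bar F_{X-1}|\le\bar\pi_X$. So if $X+1,\dots,X+r$ are minor and $r\le\omega$, then
$$\tfrac34\bar F_X\le\bar F_{X+j}\le\tfrac43\bar F_X,\qquad \bar\pi_{X+j}<\frac{\bar F_X}{3\omega}\qquad(1\le j\le r).$$
The case $r=\omega$ would give $\bar F_X\le\bar F_X/3+N^2\tau$, contradicting (10). So consecutive major cells $X<X'$ are at most $\omega$ apart.

For such a pair, $\bar\pi_X\ge\bar F_X/(5\omega)$ and $\bar\pi_{X'}\ge\bar F_{X'-1}/(4\omega)$. Consequently,
$$\bar F_{X'-1}\le8\omega\,\lambda(X,X'),\qquad \bar\pi_Z\le2\lambda(X,Z)\quad(X<Z<X').\tag{14}$$

Write $h$ and $\bar h$ as in (6), with vectors $s,w$ and $\bar s,\bar w$. Let $\tilde w_i$ be the value of $\bar w$ on the last major cell at or before the cell of $i$. Use the following coefficients:

- $s_l$ for the scaling move at $l$;
- $w_l-\tilde w_l$ for the balancing move at $l$;
- $\tilde w_c-\tilde w_{c+1}$ for the cut move at $c$.

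By (6), these represent $h$. Only cuts just before major cells are used. Indices at most $\omega$ cells apart are linked by $O(\omega)$ near pairs, so every coefficient is $O(\omega)|h|_*$.

By (12), $\sum_eH^*_ez_e^2$ is at most a constant times
$$Q(h)+\sum_X\bar\pi_X\bar s_X^2+\sum_{Z\text{ minor}}\bar\pi_Z(\bar w_Z-\tilde w_Z)^2+\sum_{\substack{X<X'\text{ consecutive}\\ \text{major cells}}}\bar F_{X'-1}(\bar w_X-\bar w_{X'})^2.$$
Here $\bar s_X$ is half the difference of the two vertex values at $X$, and $\bar w_X$ is their mean. By (13) and (14), each term in the three sums is $O(\omega^4)\bar Q_I$ for its own window $I$. An edge lies in $O(\omega)$ of these windows. The total is therefore $O(\omega^5)Q(h)=O(\Lambda^{15})Q(h)$. ∎

### A.4 Convergence and Running Time

**Lemma 5.** *For any mask, after $O(\Lambda^{22})$ iterations of Algorithm 1, the error $h_{ij}=a_i+b_j-C^1_{ij}-\log P_{ij}$ satisfies $\|h\|_\infty\le N^{-180}$. Moreover, $\|M-P\|_1\le N^{-150}$.*

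*Proof.* *Descent.* Let $\mathcal G$ be the sum of $g_e^2/H_e$ over the selected moves, and let $u$ be the additive matrix of the update. On the band, the selected moves satisfy $\sum_e|e_{ij}|\le D$. Hence $|u_{ij}|\le1/2$ there, and Cauchy–Schwarz gives
$$\sum_{ij}M_{ij}u_{ij}^2\le\frac1{4D}\sum_{e\text{ selected}}\frac{g_e^2}{H_e^2}\langle M,|e|\rangle\le\frac{\mathcal G}{4D}.\tag{15}$$
The first-order change in $\Phi$ is $-\mathcal G/(2D)$. Since $e^t\le1+t+t^2$ for $|t|\le1/2$, each iteration decreases $\Phi$ by at least $\mathcal G/(4D)$.

*The iterates stay bounded.* Only the scaling move at $l$ changes $a_l+b_l$, and it does so by less than $1$. The exception in step 3 therefore keeps $a_l+b_l\ge-8\Lambda$. In particular, $h_{ll}\ge-8\Lambda$.

By (3) and (10), $\theta\ge1/2$ on near pairs. This gives $a_l+b_l\le(2/e)M_{ll}$. Since $\Phi\le\Phi(0,0)\le2n^2$, it follows that $\|M\|_1\le8n^2$. Thus $h_{ij}\le117\Lambda$ on near pairs. The identity $h_{ij}+h_{ji}=h_{ii}+h_{jj}$ then gives
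$$|h|_*\le133\Lambda.\tag{16}$$

*Progress is proportional to the error.* Put $M^*=\theta\odot P$, so that $M=M^*\odot e^h$. Let $\Delta$ be $\Phi$ minus its value at $h=0$. That value is nonnegative, so $\Delta\le2n^2$. Define
$$J=\sum_{ij}M^*_{ij}h_{ij}(e^{h_{ij}}-1),\qquad \eta=\langle M^*-P,h\rangle.$$
By (3), (11) and (16), $|\eta|\le\tau':=N^{-495}$. Direct substitution gives
$$\Delta=\sum M^*(e^h-1-h)+\eta\le J+\tau',\qquad \langle M-P,h\rangle=J+\eta.\tag{17}$$

Decompose $h=\sum_ez_ee$ by Lemma 4. By (3) and (11), $Q(h)\le2\sum M^*h^2$. On the band, $|h_{ij}|=O(\Lambda^3)$. The inequality $t^2\le(1+|t|)\,t(e^t-1)$ therefore gives $Q(h)=O(\Lambda^3)J$, and so
$$\sum_eH^*_ez_e^2=O(\Lambda^{18})J.$$

We need the same bound for the current weights. Put $S=(\sqrt M-\sqrt{M^*})^2$. This matrix is supported on the band, and it satisfies $\|S\|_1\le J$ and $M\le4P+2S$. A band entry enters the weights of $O(\Lambda^3)$ moves with $z_e\neq0$, and each $z_e^2$ is $O(\Lambda^8)$. Hence
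$$\sum_eH_ez_e^2\le4\sum_eH^*_ez_e^2+O(\Lambda^{11})J=O(\Lambda^{18})J.$$

A scaling move omitted in step 3 has $g_e>0$. By Lemma 1(1), it also has $z_e=h_{ll}/2<0$. Dropping it can only increase $\sum_eg_ez_e$. In each block, the selected cut has at least as large a value of $g_e^2/H_e$ as each of the $O(\Lambda)$ cuts used by the decomposition. Cauchy–Schwarz now gives
$$J-\tau'\le\sum_eg_ez_e\le\sqrt{O(\Lambda)\,\mathcal G}\ \sqrt{O(\Lambda^{18})\,J}.$$
While $\Delta\ge3\tau'$, we have $J\ge2\Delta/3\ge2\tau'$, and hence $\mathcal G=\Omega(\Delta/\Lambda^{19})$. Each iteration then multiplies $\Delta$ by at most $1-\Omega(\Lambda^{-21})$. So $\Delta\le3\tau'$ after $O(\Lambda^{22})$ iterations, and this persists.

*Accuracy.* At that point, (17) and (10) give $e^{h_{ij}}-1-h_{ij}\le N^{-380}$ on near pairs. So $|h|_*\le2N^{-190}$. Both conclusions follow from (11) and (3). ∎

**Lemma 6.** *For quadratic costs there is a mask such that, for all $a,b$, the strictly upper and strictly lower triangular parts of $M$, and their transposes, can be multiplied by a vector with $O(n\Lambda^2)$ operations and depth $\Lambda^{O(1)}$.*

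*Proof.* After splitting, the points $x_i$ and $y_i$ are nondecreasing in $i$. Place the indices in a balanced binary search tree. For $i\ne j$, let $l$ be their lowest common ancestor. It lies between them, possibly at an endpoint. Normalization and capping do not affect the quantity
$$t_{ij}=C^1_{ij}+C^1_{ll}-C^1_{il}-C^1_{lj}=\tfrac2\epsilon(x_l-x_i)(y_j-y_l)\ge0.$$

Put $t_0=507\Lambda$, and let $T$ be the Taylor polynomial of $e^{-t}$ of degree $r=\lceil8t_0\rceil$. On $[0,t_0]$,
$$|e^tT(t)-1|\le e^{t_0}\Big(\frac{et_0}{r+1}\Big)^{r+1}\le e^{-7t_0}\le\tau.$$
Set $\theta_{ii}=1$. Set $\theta_{ij}=e^{t_{ij}}T(t_{ij})$ on band pairs with $t_{ij}\le t_0$, and $\theta_{ij}=0$ otherwise. If $t_{ij}>t_0$, then
$$P_{ij}=\frac{P_{il}P_{lj}}{P_{ll}}\,e^{-t_{ij}}\le\tau.$$
Together with Lemma 3, this proves (3).

Write $Z_{ij}=e^{a_i+b_j-C^1_{ij}}$. Every nonzero off-diagonal entry of $M$ is
$$M_{ij}=\frac{Z_{il}Z_{lj}}{Z_{ll}}\,T(t_{ij}).$$
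For fixed $l$, this is a sum of $O(\Lambda)$ products of a function of $i$ and a function of $j$. For fixed $l$ and $i$, the retained $j$ on a given side of $i$ form an interval, which can be found by binary search. The same holds with $i$ and $j$ exchanged.

Prefix sums therefore evaluate the contribution of node $l$ with $O(\Lambda)$ operations per index in its subtree. The tree has $O(\Lambda)$ levels, and all nodes can be processed in parallel. ∎

*Proof of Theorem 2.* By the definition of $P'$,
$$a_i+b_j-C^0_{ij}-\log P^0_{ij}=a_i+b_j-C^1_{ij}-\log P'_{ij}.$$
By Lemmas 2 and 5, this is at most $N^{-8}+N^{-180}\le\delta$ in absolute value. Undoing the additive normalization and using (2), with one piece for each row and column, gives $\xi$ and $\zeta$.

All the $g_e$ and $H_e$ follow from the diagonal of $M$ and the row and column sums of its triangular parts. For cuts, use
$$M(\le c,>c)=\sum_{l\le c}\big[M(l,>l)-M(<l,l)\big]$$
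and its transpose. The cost per iteration follows by direct summation in general, and from Lemma 6 for quadratic costs. These steps and the maxima within blocks have polylogarithmic depth.

Preprocessing uses sorting and prefix sums, and it must also find the blocks. To do so, compute the successor $t$ of every index $s$ by binary search, and mark the orbit of $1$ by pointer doubling. All of this takes $O(n\Lambda^2)$ operations and polylogarithmic depth. ∎

## Appendix B: Computing the Gradient

We first verify (1). A perturbation $dC$ gives $d\log\Gamma=u-dC/\epsilon$ with $u$ additive, and $d\Gamma$ has zero marginals. Since $f=\Gamma\odot h$, we have $\langle f,d\log\Gamma\rangle=\langle h,d\Gamma\rangle=0$. Also $\langle Y-f,u\rangle=0$, because $Y-f$ has zero marginals. Hence
$$d\mathcal L=\langle Y-f,\,d\log\Gamma\rangle=\langle f-Y,\,dC\rangle/\epsilon.$$

We also need a standard property of electrical flows. If $X\ge0$, $h$ is additive and $R=X\odot h$, then
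$$\|R\|_\infty\le\|R\mathbf 1\|_1+\|R^\top\mathbf 1\|_1.\tag{18}$$
To see this, give row $i$ the potential $a_i$ and column $j$ the potential $-b_j$. For an edge with nonzero flow, choose a level between the potentials of its endpoints. All flow crosses this level downward, and its total equals the net supply above the level.

*Proof of Theorem 3.* By (2), the solution of the split problem sums to $f$ over the pieces, and this summation does not increase $\ell_1$ error. So we work with the split problem. Scale it so that $\|\rho\|_1+\|\sigma\|_1=1$.

The support of $M$ is connected, so $\Psi$ has a unique minimizing additive matrix $\hat h$. The matrix $M\odot\hat h$ has marginals $\rho$ and $\sigma$. By (18), $\|M\odot\hat h\|_\infty\le1$. By (10) and (11), $\|\hat h\|_\infty\le2N^{115}$.

*Convergence.* For the current iterate $h$, put
$$J=\sum M(h-\hat h)^2=2(\Psi-\min\Psi).$$
Since $\|M-P\|_1\le N^{-150}$, inequalities (10) and (11) give $H_e\le2H^*_e$ and $Q(h-\hat h)\le2J$. Decompose $h-\hat h$ by Lemma 4. As before,
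$$J=\sum_eg_ez_e\le\sqrt{O(\Lambda)\,\mathcal G}\ \sqrt{O(\Lambda^{15})\,J}.$$
The calculation (15) applies unchanged, so $\Psi$ decreases by at least $\mathcal G/(4D)=\Omega(J/\Lambda^{18})$.

Initially $J\le N^{O(1)}$. After $O(\Lambda^{19})$ iterations, $J\le N^{-5}$. By Cauchy–Schwarz,
$$\|\tilde f-M\odot\hat h\|_1\le N^{-2}.\tag{19}$$

*Undoing the capping.* Lemmas 2 and 5 give $\|(P'-M)\odot\hat h\|_\infty\le3N^{-8}$. In particular, $\|P'\odot\hat h\|_\infty\le2$. Write
$$\hat h_{ij}=s_i+s_j+\sum_cz_ce^c_{ij}.$$
By Lemma 1(1) and (9), $|s_i|\le N^7$ and $|z_c|\le2N^{16}/\phi_c$. Define the additive matrix
$$h^0_{ij}=s_i+s_j+\sum_c\gamma_cz_ce^c_{ij}.$$
By (7) and (8),
$$\|P^0\odot h^0-P'\odot\hat h\|_\infty\le2N^{-27}+2nN^{-11}\le N^{-9}.$$
Hence $\|P^0\odot h^0-M\odot\hat h\|_1\le N^{-5}$.

The matrices $f$ and $M\odot\hat h$ have the same marginals. So the marginals of $P^0\odot h^0-f$ have total $\ell_1$ norm at most $2N^{-5}$. This difference is $P^0$ times an additive matrix, so (18) bounds its $\ell_1$ norm by $2N^{-3}$. Combining these estimates with (19),
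$$\|\tilde f-f\|_1\le N^{-2}+N^{-5}+2N^{-3}\le\delta.$$

Finally, $\tilde fv=a\odot(Mv)+M(b\odot v)$, so a product with $\tilde f$ takes two products with $M$. ∎
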